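# Witness Trees Are Optimal: Doubly Exponential Lower Bounds for Computing Minimum-Depth Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact solvers for decision trees commonly bound the depth of the tree. On binary data, there are two ways to find a tree of depth $h$ that classifies all training examples. Up to polynomial factors, dynamic programming takes $d^{O(h)}$ time, where $d$ is the number of features. The witness-tree algorithm takes $\delta^{O(2^h)}$ time, where $\delta$ is the largest number of features in which two examples differ. Staus et al. [AAAI '25] made witness trees practical and proposed using a depth bound to solve subtrees independently, as dynamic programming does.

We show that the two running times cannot be combined. Unless FPT = W[1], no algorithm runs in $\delta^{o(2^h)}$ times polynomial time, so witness trees are optimal up to a constant factor in the exponent. Under the same assumption, $2^{(2-\varepsilon)^h}$ times polynomial time does not suffice to approximate the depth within any constant factor, even if $\delta=O(h)$. We also show that size minimization stays exponentially hard for shallow trees. Finally, without any assumption, certifying that no tree of depth $h$ exists can require $\delta^{\Omega(2^h)}$ examples.

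## 1 Introduction

A decision tree classifies an example by querying one feature after another until it reaches a leaf. In the training problem, we are given labeled examples and look for a *perfect* tree, one that classifies all of them correctly, of small size $s$ or small depth $h$. Both variants are NP-hard (Hyafil and Rivest 1976; Ordyniak and Szeider 2021).

Two paradigms for exact training come with running-time guarantees. Dynamic programming, used in DL8 (Nijssen and Fromont 2010) and MurTree (Demirović et al. 2022), tries each of the $d$ features at the root and solves the two sides independently. Its exponent is only the depth, but its base is $d$.

The second paradigm replaces $d$ by the largest number $\delta$ of features in which two examples differ. Ordyniak and Szeider (2021) and Eiben et al. (2023) proved fixed-parameter tractability for $s+\delta$ and $h+\delta$, first for bounded and then for arbitrary domains. The *witness trees* of Komusiewicz et al. (2023) give a running time of $(\delta s)^s$ times a polynomial on binary data. Here the base is small, but the exponent is the size, which can be $2^h-1$.

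Staus et al. (2025) built the solver Witty on witness trees and found it faster than MurTree overall. MurTree, however, reached larger trees on binary data, and the optimal trees were mostly well balanced. They added a form of caching to Witty. They also observed that, under a depth bound, the subtrees hanging off a path of maximum length can be solved independently. This raises the question of whether one algorithm can have both the small base and the small exponent, for example a running time of $(\delta s)^{O(h)}$.

Our main result is that no such algorithm exists, and that a depth bound cannot even reduce the exponent $2^h$ by more than a constant factor. Let $N$ be the input size and $\varepsilon>0$. Unless FPT = W[1], the following hold for binary features and two classes.

- Deciding whether a perfect tree of depth $h$ exists is impossible in $\delta^{o(2^h)}N^{O(1)}$ time (Theorem 4.3).
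- Approximating the minimum depth within any constant factor is impossible in $2^{(2-\varepsilon)^h}N^{O(1)}$ time, even if $\delta=O(h)$ (Theorem 5.3). For $\delta=o(h)$, in contrast, the exact problem can be solved in $2^{2^{o(h)}}N^{O(1)}$ time.
- Deciding whether a perfect tree of size $s$ exists is impossible in $2^{s^{1/9}}N^{O(1)}$ time, even if $\delta=O(\log s)$ and yes-instances have a solution of depth at most $\log s\cdot\log\log s$ (Theorem 6.1).

We also prove an unconditional limit on subset caching (Theorem 7.1).

To the best of our knowledge, all previous running-time lower bounds for the parameter $h+\delta$ are singly exponential. They rest on the reduction from Hitting Set of Ordyniak and Szeider (2021), whose solution trees are paths; see also Komusiewicz et al. (2023). The superpolynomial lower bounds of Koch, Strassle, and Tan (2023) do not restrict $\delta$. Doubly exponential bounds have been proved under the Exponential Time Hypothesis for two feature-selection problems, Distinct Vectors (Pilipczuk and Sorge 2020) and Test Cover (Chakraborty et al. 2024). In both, $k$ features can be selected by branching into $\delta^k$ cases, so their hard instances have doubly exponential $\delta$.

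Our proofs proceed as follows. First, we construct a sparse data set with doubly exponentially many shallow trees that are almost perfect, and no shallow perfect tree (Section 3). Second, we assign these trees to the vertices and edges of a graph, so that their errors can be repaired within the depth bound exactly if the graph has a clique (Section 4). Third, we use set systems with small intersections to make all other repairs much more expensive (Sections 5 and 6).

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, and logarithms are binary. All features are binary, and we identify an example with the set of features in which it has value 1. A *data set* is a set $E$ of $n$ examples over $d$ features, each with a class in $\{0,1\}$. We put $N=nd$ and $\delta=\max_{e,e'\in E}|e\triangle e'|$. Thus $\delta$ is at most twice the largest size of an example.

Each inner vertex of a decision tree queries a feature, and each leaf outputs a class. The *size* is the number of inner vertices, and the *depth* is the largest number of queries on a path. We assume that no path queries a feature twice.

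> **Bounded-Depth Decision Tree (BDDT)**
> *Instance:* A data set and an integer $h$.
> *Task:* Decide whether there is a perfect tree of depth at most $h$.

To rule out depth $h$, we describe an *adversary* that answers up to $h$ queries so that examples of both classes agree with all answers.

**Witness trees with a depth bound.** We recall the algorithm of Komusiewicz et al. (2023) in the form needed here. Fix a perfect tree $T$ of depth at most $h$ and some examples, the *witnesses*, in distinct leaves. These leaves span a subtree of $T$. Suppressing its vertices with one child gives a decision tree $W$.

An example misclassified by $W$ lies in a new leaf of $T$. Making it a witness inserts one query on its path in $W$, at one of at most $h$ positions. The query is to one of the at most $\delta$ features in which the example differs from the witness of its leaf in $W$. Branching over these choices solves BDDT in $(\delta h)^{2^h}N^{O(1)}$ time.

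After complementing some features, one example is empty and all examples have size at most $\delta$. A tree of depth $h$ then has at most $\sum_{i\le\delta}\binom hi$ nonempty leaves. Hence the exponent drops to $2^{o(h)}$ if $\delta=o(h)$, and the running time is $\delta^{O(2^h)}N^{O(1)}$ for all $\delta\ge2$.

**Source of hardness.** In Multicolored Clique, we are given a graph $G$ whose vertex set $V$ is partitioned into $V_1,\dots,V_k$, with $k\ge2$. We ask for a clique with one vertex in each part, which we simply call a *clique*. Let $|G|$ be the number of vertices and edges. Unless FPT = W[1], there is no $f(k)|G|^{O(1)}$-time algorithm for any computable $f$. We read $o(\cdot)$ effectively, that is, with a computable rate of convergence (Flum and Grohe 2006).

A *pair* is a two-element subset $\{j,j'\}$ of $[k]$. Its *edges* are those between $V_j$ and $V_{j'}$. A set $X\subseteq V$ *covers* the pair if it contains both endpoints of one of these edges. Sections 5 and 6 use the following result, conjectured by Guruswami, Ren, and Sandeep (2024) as the Average Baby PIH.

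**Theorem 2.1** (Liu et al. 2025). *Let $\gamma>1$ be a constant. Unless FPT = W[1], no $f(k)|G|^{O(1)}$-time algorithm distinguishes graphs with a clique from graphs in which no set of at most $\gamma k$ vertices covers all pairs.*

The original statement concerns binary constraint satisfaction. To obtain this form, let $V_j$ be the domain of the $j$th variable and join all compatible values.

In all reductions, $M=2^{2^\ell}$ is an upper bound on $|G|$, with $\ell$ an integer. "For large $M$" means that $M$ exceeds some computable function of $k$. We can ensure this with $M\le f(k)|G|^2$, so an $M^{O(1)}$-time algorithm for large $M$ is a fixed-parameter algorithm.

## 3 Base construction – the selector

Suppose that a tree $T$ errs on few examples, and add a feature, its *flag*, that is 1 on all of them. Given a second such tree $T'$, we can query the flag, run $T$ on answer 0, and run $T'$ on answer 1. The new tree errs only if $T'$ errs and the flag is 1. Thus one more level of depth squares the number of almost perfect trees.

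We also let flags be 1 without reason, so that an adversary can defeat all shallow trees. To keep the examples sparse, we retain only some of the combined trees.

**Lemma 3.1** (Selector). *Let $\rho\ge16$ be a power of two and $\beta=2-1/\rho$. Let $t,b\ge1$ and $M\ge\rho^t$ be integers. In $M^{O(b)}$ time one can compute an integer $L\ge1$ with*

$$\frac{\beta^L}{24}\le\frac{\log M}{t\log\rho}\le 2^L \tag{1}$$

*and the following objects, where $g=L+t$ and $H=L+bt$:*

- *a set of features, called* flags;
- *a family of* admissible *sets of flags, and for each admissible set $S$ two sets of flags $S^0,S^1\supseteq S$;*
- *sets $K_1,\dots,K_M$ of $g$ flags each, called* keys.

*They have the following properties.*

**(S1)** *For each admissible $S$, we have $|S^0|,|S^1|\le9\rho H$, and $K_r\subseteq S$ for at most $9H$ indices $r$.*

**(S2)** *For each key $K$ there is a tree $T_K$ of depth at most $g$ that outputs $c$ on every set $S^c$, unless $c=1$ and $K\subseteq S$.*

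**(S3)** *An adversary can answer up to $H$ flag queries so that the set $S$ of flags answered 1 is admissible and both $S^0$ and $S^1$ agree with all answers.*

**(S4)** *Every set of at most $bt$ flags is admissible.*

Note that (1) gives $\beta^L\le6\log M$, and hence $L\le2\ell$ for large $M=2^{2^\ell}$.

**Levels.** Put $\nu_0=\log\rho$ and, for $j\ge1$,

$$\sigma_j=\nu_0+\dots+\nu_{j-1},\qquad \nu_j=\sigma_j-\lceil\sigma_j/\rho\rceil .$$

Since $\sigma_j\ge4$ and $\rho\ge16$, we have $\nu_j\ge\frac34\sigma_j$. Moreover, $\sigma_{j+1}\ge\beta\sigma_j-1$, and so $\sigma_{j+1}-2\ge\beta(\sigma_j-2)$. For $j\ge1$ this yields

$$\tfrac74\sigma_j\le\sigma_{j+1}\le2\sigma_j,\qquad \nu_{j-1}\le\sigma_j\le3\nu_{j-1},\qquad \tfrac14\beta^j\log\rho\le\sigma_j\le2^j\log\rho. \tag{2}$$

Let $L$ be the least positive integer with $t\nu_{L-1}\ge\log M$. Then

$$\log M\le t\sigma_L\le6\log M. \tag{3}$$

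The upper bound follows from $M\ge\rho^t$ if $L=1$, and from $\sigma_L\le2\sigma_{L-1}\le6\nu_{L-2}$ otherwise. Together, (2) and (3) give (1).

**Flags and keys.** For each *level* $j\in\{0,\dots,L-1\}$ and *color* $c\in\{0,1\}$, create $m_j=H2^{\nu_j}$ flags. A set is *admissible* if it has at most $H$ flags in total and at most $H-j$ flags of each level $j$. This gives (S4).

Each flag $f$ of level $j$ and color $c$ has a *trigger* $\tau(f)$, consisting of one flag of color $1-c$ from each level below $j$. In particular, triggers at level 0 are empty. Define

$$S^c=S\cup\{f: f\text{ has color }c\text{ and }\tau(f)\subseteq S\}.$$

Each key consists of flags of color 0, namely $t+1$ flags of level $L-1$ and one flag of each lower level. Properties (S2) and (S3) hold for every such choice of triggers and keys.

*Proof of (S2).* Call $K=(f_1,\dots,f_r)$ a *$c$-list* if each $f_i$ has color $1-c$ and level at most $r-i$. When sorted by decreasing level, a key is a 1-list, and the trigger of a flag of color $c$ is a $c$-list. By induction on $r$, we construct a tree $T_K$ of depth at most $r$ that outputs $c'$ on $S^{c'}$, unless $c'=c$ and $K\subseteq S$.

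The tree queries $f_1,f_2,\dots$ in order. If all answers are 1, it outputs $1-c$. This is wrong only on a set $S^c\supseteq K$. In that case $K\subseteq S$, because all flags in $S^c\setminus S$ have color $c$.

If $f_i$ is the first flag with answer 0, the tree continues with $T_{\tau(f_i)}$, which has depth at most $r-i$. That tree errs only on sets $S^{1-c}$ with $\tau(f_i)\subseteq S$. All such sets contain $f_i$, so none of them reaches this branch. ∎

*Proof of (S3).* For each $j$, the adversary answers the first $H-j$ queries of level $j$ with 1 and all later ones with 0. Then $S$ is admissible. Suppose that a flag $f$ of level $j$ is answered 0. Then at least $H-j+1$ queries go to level $j$, and fewer than $j$ go to other levels. Since $|\tau(f)|=j$, we have $\tau(f)\not\subseteq S$. Hence $f$ lies in neither $S^0$ nor $S^1$. ∎

The next lemma completes the proof of Lemma 3.1. A star (★) indicates that the proof is in the appendix.

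**Lemma 3.2** (★). *There are $M^{O(b)}$ admissible sets, and triggers and keys satisfying (S1) can be computed deterministically in $M^{O(b)}$ time.*

## 4 Lower bounds for exact algorithms

We now add a feature for each vertex of $G$. Answer 0 on a vertex, or on both endpoints of an edge, will guarantee that the corresponding tree $T_K$ is correct. The remaining features force a shallow tree to choose one vertex from each part before it learns which pair is tested.

**Construction.** Let $R=3k+1$. Take a selector with $t=R$ and $b=2$, and put

$$h=H=g+R=L+6k+2 .$$

Note that $R<g$. We call the singletons $\{v\}$ with $v\in V$ and the edges of $G$ *demands*. Each demand $Q$ gets its own index in $[M]$ and thus a key $K_Q$.

The features are the flags, the vertices of $G$, the *gates* $x_1,\dots,x_{k+1}$, the *pads* $z_1,\dots,z_R$, a set of $k$ *address bits*, and the *exits* $p_1,\dots,p_{h+1}$. Every set of address bits *names* a pair, in such a way that each pair is named at least once. Let $Z_0=\emptyset$, let $Z_i=\{z_1,\dots,z_{R-2i}\}$ for $i\in[k]$, and let $Z_{k+1}$ be the set of address bits.

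A *description* is a tuple $(i,Z,S,c,Y)$. Here $i\in\{0,\dots,k+1\}$ is its *stage*, $Z$ is any set of pads and address bits, $S$ is admissible, and $c\in\{0,1\}$. The demands of $(i,Z)$ are

- none, if $i=0$;
- the singletons from $V_i$, if $i\in[k]$;
- the edges of the pair named by $Z\cap Z_{k+1}$, if $i=k+1$.

Such a demand $Q$ is *active* if $c=1$ and $K_Q\subseteq S$. The set $Y\subseteq V$ is formed by picking one vertex from each active demand and adding at most one arbitrary vertex.

The *class* of the description is $c+|Z\cap Z_i| \bmod 2$. Its *body* is $B=S^c\cup Y\cup Z\cup\{x_i\}$, with no gate if $i=0$. A description of class 0 yields the example $B$ of class 0. A description of class 1 yields the examples $B\cup\{p_r\}$ of class 1 for all $r\in[h+1]$ such that

$$r\le h-2j+1\ \text{ whenever } Y\cap V_j\neq\emptyset,\qquad\text{and}\qquad r\le g\ \text{ if } i=0. \tag{4}$$

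Every $r\le g$ satisfies (4). An example has class 1 exactly if it contains an exit, so classes are well defined.

By (S1), at most $9h$ demands are active. Hence $\delta=O(\rho h)$, and there are at most $2^{9h}(M+1)$ choices for $Y$. Since $h=O(\log M)$, the construction takes $M^{O(1)}$ time, with an absolute constant in the exponent.

**Lemma 4.1.** *If $G$ has a clique $v_1,\dots,v_k$, then there is a perfect tree of depth at most $h$.*

*Proof.* Query $v_1,x_1,\dots,v_k,x_k,x_{k+1}$ until the first answer 1.

- If this answer is at $v_j$, we have used $2j-1$ queries. By (4), the exits $p_1,\dots,p_{h-2j+1}$ determine the class.
- If it is at $x_j$ with $j\le k$, the stage is $j$. Since $v_j\notin Y$, the demand $Q=\{v_j\}$ is not active, so $T_{K_Q}$ outputs $c$. Querying $Z_j$ then gives the class. The depth is at most $2j+g+(R-2j)=h$.
- If it is at $x_{k+1}$, query the address bits, and let them name $\{j,j'\}$. The edge $Q=\{v_j,v_{j'}\}$ is disjoint from $Y$ and therefore not active. So $T_{K_Q}$ outputs $c$, which gives the class. The depth is at most $2k+1+k+g=h$.
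- If there is no answer 1, the stage is 0. By (4), the exits $p_1,\dots,p_g$ determine the class. ∎

**Lemma 4.2.** *If $G$ has no clique, then there is no perfect tree of depth at most $h$.*

*Proof.* The adversary answers flags by (S3) and always answers pads and exits with 0. Call a query *major* if it is neither a flag nor a pad. The *script* is the sequence $u_1,x_1,\dots,u_k,x_k$, where $u_j$ may be any vertex of $V_j$.

As long as the major queries follow the script, they are answered 0. This ends when the script is complete, a major query deviates from it, or a leaf is reached. Let $i-1$ be the number of gates queried according to the script.

If $i\le k$, put $Z=\emptyset$. If $i=k+1$, then some $u_j$ and $u_{j'}$ are nonadjacent, and no address bit has been queried. In this case let $Z$ be a set of address bits naming $\{j,j'\}$.

From now on, including the deviating query, $x_i$ and the features in $Z$ are answered 1, and all other major queries are answered 0. There is one exception: if the deviating query is $x_i$ itself, then the first vertex of $V_i$ queried afterwards is answered 1.

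Consider the leaf reached after at most $h$ queries. Let $S$ and $Y_0$ be the sets of flags and vertices answered 1, so $|Y_0|\le1$. We show that examples of both classes agree with the answers.

*Case 1: fewer than $g$ flags were queried.* Then $S$ contains no key. So $(i,Z,S,0,Y_0)$ and $(i,Z,S,1,Y_0)$ are descriptions of opposite classes whose bodies agree with the answers. It remains to find an unqueried exit satisfying (4). If $Y_0=\emptyset$, all $h+1$ exits satisfy (4). Otherwise the queries include $2(i-1)$ script queries, $x_i$, and the vertex in $Y_0$. Then one of $p_1,\dots,p_{h-2i+1}$ is unqueried.

*Case 2: at least $g$ flags were queried.* There are at most $R<g$ other queries, so one of $p_1,\dots,p_g$ is unqueried. It therefore suffices to find descriptions of both classes whose bodies agree with the answers.

If $x_i$ is unqueried, take $(0,Z,S,c,Y_0)$ for $c=0,1$. If some $z\in Z_i$ is unqueried, take $(i,Z,S,0,Y_0)$ and $(i,Z\triangle\{z\},S,0,Y_0)$.

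Otherwise, the queries include $u_1,x_1,\dots,u_{i-1},x_{i-1},x_i$ and all of $Z_i$. These are $R$ queries if $i=k+1$, and $R-1$ queries if $i\le k$. We claim that every demand of $(i,Z)$ contains a vertex that was not answered 0.

If $i=k+1$, then $u_1,\dots,u_k$ are the only queried vertices, and the claim follows from the choice of $Z$. If $i\le k$, then a deviation occurred, since $x_i$ was queried outside the script. Suppose that some $v\in V_i$ was answered 0. We find two further non-flag queries:

- If the deviating query is $x_i$, take $v$ and the vertex in $Y_0$.
- If it is another query made in place of $u_i$, it is not in $V_i$. Take it and $v$.
- If it was made in place of $x_i$, take it and $u_i$.

In each case there are $R+1$ non-flag queries, a contradiction. This proves the claim.

Now form $Y$ from $Y_0$ by adding a vertex not answered 0 from each demand that is active for $c=1$. The required descriptions are $(i,Z,S,0,Y_0)$ and $(i,Z,S,1,Y)$. ∎

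**Theorem 4.3.** *For every $\varepsilon\in(0,1)$ there are constants $C,\zeta>0$ such that the following hold.*

*(a) Unless FPT = W[1], BDDT cannot be solved in $\delta^{o(2^h)}N^{O(1)}$ time, even if $\delta=O(h^2)$.*

*(b) Unless FPT = W[1], BDDT cannot be solved in $2^{(2-\varepsilon)^h}N^{O(1)}$ time, even if $\delta\le Ch$.*

*(c) If BDDT with $\delta\le Ch$ can be solved in $2^{(2-\varepsilon)^h}N^{o(h)}$ time, then Multicolored Clique with $k=\lfloor\zeta\log\log|G|\rfloor$ can be solved in $|G|^{o(k)}$ time.*

*Proof.* (a) Let $\rho$ be the least power of two with $\rho\ge\ell$. For large $M$, (1) gives $\ell/2\le L\le2\ell$. Thus $h=\Theta(\ell)$, $\delta=O(h^2)$, and $\log\delta=O(\log\rho)$. Since $L\le2\rho$,

$$\beta^L=2^L\Bigl(1-\frac1{2\rho}\Bigr)^L\ge\frac{2^L}4. \tag{5}$$

By (1), it follows that $2^h\log\delta=O(2^{6k}\log M)$. As $h$ grows with $M$, we get $\delta^{o(2^h)}\le M$ for large $M$. The assumed algorithm would therefore solve Multicolored Clique in $M^{O(1)}$ time.

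(b) Fix constants $\rho$ and $\eta\in(0,1)$ with $2-\varepsilon\le\beta^{1-\eta}$. Then $\delta=O(h)$. Whenever $k\le\eta\ell/12$, and in particular for large $M$,

$$(2-\varepsilon)^h\le(6\log M)^{1-\eta}\,2^{6k+2}\le24(\log M)^{1-\eta/2}.$$

So the total running time is again $M^{O(1)}$.

(c) Use the constants from (b) with $\zeta=\eta/12$ and $|G|\le M\le|G|^2$. Then $2^{(2-\varepsilon)^h}=M^{O(1)}$ and $h=\Theta(k)$, so $N^{o(h)}=|G|^{o(k)}$. ∎

Part (b) also limits data reduction. Unless FPT = W[1], no polynomial-time rules reduce every instance to $2^{(2-\varepsilon)^h}$ binary features without increasing $h$. Otherwise, dynamic programming on the reduced instance would contradict (b) for $\varepsilon/2$.

## 5 Lower bounds for approximation

In Section 4, a tree that knows the tested pair can find a usable edge with a few extra queries. To obtain a gap, we represent each vertex by a large set of features. The adversary can then wait until such a set is almost entirely queried and spoil it with a single answer 1. We use the polynomial designs of Nisan and Wigderson (1994).

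**Lemma 5.1.** *Let $\Lambda,a\ge1$ be integers and $w=2\Lambda a$. There is a set of at most $2w^2M^{1/a}$ features, called* marks, *and for each $v\in V$ a* bundle *$B(v)$ of $w$ marks, with the following property. For every set of $z<\Lambda w/4$ marks, at most $4z/w$ vertices have at least half of their bundle in that set.*

*Proof.* Let $q$ be the least power of two with $q\ge w$ and $q^a\ge M$. Fix $F\subseteq\mathbb F_q$ with $|F|=w$, and let the marks be $F\times\mathbb F_q$. Assign distinct polynomials of degree less than $a$ to the vertices, and let $B(v)$ be the graph over $F$ of the polynomial of $v$. Two bundles share fewer than $a$ marks.

If $j\le\Lambda$ bundles have at least half of their marks in the set, then $z\ge jw/2-\binom j2a\ge jw/4$. This excludes $j=\Lambda$ and gives the bound. ∎

**Blocks.** A *block* has parameters $\rho,b,\Lambda,a,y$, and $P\ge k^2$. Its features are the flags of a selector with $t=P$, the marks, and $2P$ address bits. Number the pairs from 0. A set $Z$ of address bits names the pair with number $|Z|\bmod\binom k2$. Thus, after any $P$ address bits are fixed, every pair can still be named. Each edge $Q$ has its own index and key $K_Q$.

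For $c\in\{0,1\}$, a *$c$-configuration* is a set $S^c\cup Z\cup Y$, where $S$ is admissible and $Z$ is any set of address bits. An edge $Q$ is *active* if it is an edge of the pair named by $Z$, $c=1$, and $K_Q\subseteq S$. The set $Y$ is formed by picking one mark from $B(u)\cup B(v)$ for each active edge $\{u,v\}$ and adding at most $y$ arbitrary marks. The configuration is *quiet* if $Y=\emptyset$.

We will always have constant $\rho$ and $b$, as well as $P\le\ell$, $y\le a$, and $w\le\ell^2$. By (S1), there are at most $(2w)^{9H}(2w^2M^{1/a}+1)^y$ choices for $Y$. Hence, for large $M$, all configurations can be listed in $M^{O(1)}$ time.

**Lemma 5.2.** *If $G$ has a clique, then there is a set $Y^*$ of at most $kw$ marks and a tree of depth at most $2P+g$ that outputs $c$ on every $c$-configuration disjoint from $Y^*$.*

*Proof.* Let $Y^*$ be the union of the bundles of the clique. The tree queries all address bits and runs $T_{K_Q}$, where $Q$ is the clique edge of the named pair. This edge is not active, since $Y\cap Y^*=\emptyset$. ∎

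**Theorem 5.3.** *Let $C\ge1$ and $\varepsilon\in(0,1)$ be constants. Unless FPT = W[1], no $2^{(2-\varepsilon)^h}N^{O(1)}$-time algorithm distinguishes data sets with a perfect tree of depth at most $h$ from those with no perfect tree of depth at most $Ch$. This holds even if $\delta=O(h)$, with a constant depending on $C$ and $\varepsilon$.*

*Proof.* Fix $\rho$ and $\eta$ as in the proof of Theorem 4.3(b), and let $\kappa=\lceil48C/\eta\rceil$. We reduce from Theorem 2.1 with $\gamma=4\kappa$. The block parameters are

$$b=\kappa,\qquad y=\Lambda=4\kappa^2k+1,\qquad P=\kappa kw,$$

where $w=2\Lambda a$ and $a$ is the largest integer with $P\le\eta\ell/8$. For large $M$ we have $a\ge\Lambda$ and $P\ge\eta\ell/16\ge k^2$. Put $h=L+4P$. Then $h\le3\ell$, and hence $\kappa P\ge Ch$.

*Construction.* Take $\kappa$ copies of the block on disjoint features, and exits $p_1,\dots,p_{\kappa P+1}$. The examples of class 0 are the unions of one 0-configuration from each block. The examples of class 1 are the unions of one 1-configuration from each block and one exit. This exit must be $p_1$ if none of the $\kappa$ configurations is quiet, and is arbitrary otherwise.

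Since $\kappa$ is constant, $N=M^{O(1)}$. Since $H\le\kappa h$ and $y\le P$, property (S1) gives $\delta=O(h)$.

*Suppose that $G$ has a clique.* Query $Y^*$ in one block after another. As soon as all answers in some block are 0, finish with the tree from Lemma 5.2. If this never happens, no configuration is quiet, and $p_1$ determines the class. The depth is at most $\kappa kw+2P+g=h$.

*Suppose that no $4\kappa k$ vertices cover all pairs.* We describe an adversary for $\kappa P$ queries. It answers exits with 0 and treats each block separately, answering flags by (S3). During the first $P$ queries to a block, its marks and address bits are answered 0.

After these queries, or at the end if there are fewer, let $X$ be the set of vertices whose bundles have been queried entirely. By Lemma 5.1, $|X|\le4P/w=4\kappa k$. The adversary fixes a set $Z$ of unqueried address bits that names a pair not covered by $X$, and answers address bits according to $Z$. From then on, it answers a mark with 1 exactly if it is the last unqueried mark of some bundle.

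Each such answer completes a new bundle. As $\kappa P<\Lambda w/4$, Lemma 5.1 shows that fewer than $\Lambda=y$ marks of the block are answered 1. Every edge of the named pair has an endpoint outside $X$, and the bundle of that endpoint contains a mark not answered 0. Hence, for both values of $c$, some $c$-configuration agrees with all answers in the block.

Some block receives at most $P$ queries. There, no mark is answered 1, and $S$ contains no key because $|S|\le P<g$. So its 1-configuration can be chosen quiet. We may then use any exit, and one exit is unqueried. Thus examples of both classes agree with the answers.

*Running time.* We have $(2-\varepsilon)^h\le(6\log M)^{1-\eta}2^{4P}\le6(\log M)^{1-\eta/2}$. The assumed algorithm would distinguish the two cases in $M^{O(1)}$ time. ∎

## 6 Shallow trees under a size constraint

Witty minimizes size, and the trees it finds tend to be shallow. One could thus hope for a running time of $(\delta s)^{\operatorname{poly}(h)}N^{O(1)}$ whenever a solution of depth $h$ exists. A single block rules this out.

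**Theorem 6.1** (★). *Unless FPT = W[1], no $2^{s^{1/9}}N^{O(1)}$-time algorithm distinguishes the following two cases, even if $\delta=O(\log s)$.*

- *There is a perfect tree of size at most $s$ and depth at most $\log s\cdot\log\log s$.*
- *There is no perfect tree of size at most $s$, of any depth.*

## 7 Limits of subset caching

Witty prunes its search using small subsets of the examples that cannot be classified within the remaining budget. Under a depth bound, the corresponding notion is an *obstruction*: a subset with no perfect tree of depth at most $h$.

Every no-instance has an obstruction of size $\delta^{O(2^h)}$. It consists of the examples picked by the unsuccessful witness-tree search, since the same search fails on this subset. This bound is tight, without any complexity assumption.

**Theorem 7.1.** *For infinitely many $h$, there is a no-instance of BDDT with $\delta=O(h^2)$ in which every obstruction has $\delta^{\Omega(2^h)}$ examples.*

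*Proof.* Take a selector with $t=b=1$ and $\rho$ as in the proof of Theorem 4.3(a). Put $h=g=H$ and add $h+1$ exits. The examples are the sets $S^0$, of class 0, and the sets $S^1\cup\{p\}$ for all exits $p$, of class 1. By (S3), with all exits answered 0, this is a no-instance.

Consider fewer than $M/(9h)$ examples, and fix for each an admissible set from which it arises. By (S1), some key $K$ is contained in none of these sets. Then $T_K$ classifies all the examples under consideration. Finally, (1) and (5) give $\log M=\Omega(2^h\log\delta)$. ∎

## 8 Outlook

Assuming FPT ≠ W[1], we have determined the worst-case dependence of BDDT on $h$ for binary data up to a constant factor in the exponent. We close with limitations and open questions.

First, our instances have doubly exponentially many features. Dynamic programming shows that this is unavoidable. Our results therefore leave room for combinations of the two paradigms that perform well on typical data.

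Second, the hardness depends on requiring very small error. An additive error of $\varepsilon n$ is achievable in $O(\delta h/\varepsilon)^hN^{O(1)}$ time by a standard pruning idea (compare Nijssen and Fromont 2010; Blanc et al. 2022). Make one example empty, and branch only on features present in at least an $\varepsilon/h$ fraction of the current examples. There are at most $\delta h/\varepsilon$ of them. Replacing any other query by its 0-branch adds at most $\varepsilon n/h$ errors per level.

Finally, three quantitative questions remain open. Does Theorem 4.3(a) hold for $\delta=O(h)$? Can $s^{1/9}$ in Theorem 6.1 be replaced by $o(s)$? What is the best approximation ratio for the depth in $(\delta h)^{O(h)}N^{O(1)}$ time?

# Appendix

## A Additional Material for Section 3

We choose triggers and keys as in the usual random construction of list-recoverable codes, and derandomize by conditional expectations.

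**Lemma A.1.** *Let $\mathcal U$ and $\mathcal F$ be finite nonempty families of sets. Let the members $S\in\mathcal F$ have positive rational weights $\omega(S)$ of total at most $W$. Let $\pi_S$ be the fraction of members of $\mathcal U$ contained in $S$. For integers $m,\theta\ge1$, there are $U_1,\dots,U_m\in\mathcal U$, not necessarily distinct, such that for every $S\in\mathcal F$,*

$$c_S:=|\{r:U_r\subseteq S\}|\le2^{\theta+1}m\pi_S+\frac1\theta\log\frac W{\omega(S)} .$$

*They can be computed in time polynomial in $m$, $\theta$, and the input size.*

*Proof.* Choose the $U_r$ independently and uniformly. Then

$$\mu_S:=\mathbb E[2^{\theta c_S}]=(1+(2^\theta-1)\pi_S)^m\le4^{2^\theta m\pi_S}.$$

The sum $\Phi=\sum_S\omega(S)2^{\theta c_S}/\mu_S$ has expectation at most $W$. Fix the $U_r$ one at a time without increasing the conditional expectation of $\Phi$, which can be computed exactly in rational arithmetic. In the end, each term of $\Phi$ is at most $W$. Taking logarithms and using $\theta\ge1$ gives the bound. ∎

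### A.1 Proof of Lemma 3.2

For a set $S$ with $k_j$ flags of level $j$, put $\omega(S)=4^{-\sum_jk_j\nu_j}$. We have $\nu_0\ge4$ and $\nu_j\ge3(7/4)^{j-1}$ for $j\ge1$, so $\nu_j\ge j+2$ for all $j$. The total weight of all sets of flags is therefore

$$\prod_j(1+4^{-\nu_j})^{2m_j}\le\exp\Bigl(2H\sum_j2^{-\nu_j}\Bigr)\le4^H=:W.$$

**Number of admissible sets.** For admissible $S$, (2) and (3) give

$$\sum_jk_j\nu_j\le\sum_{j<L}(H-j)\nu_j=bt\sigma_L+\sum_{i=1}^L\sigma_i\le(bt+3)\sigma_L\le24b\log M .$$

Hence there are at most $4^HM^{48b}$ admissible sets. This is $M^{O(b)}$, because $H=O(b\log M)$. Single flags, possible triggers, and possible keys are all admissible. So the applications of Lemma A.1 below take $M^{O(b)}$ time.

**Triggers.** Fix a level $j\ge1$ and a color. Apply Lemma A.1 with $\mathcal U$ the possible triggers, $\mathcal F$ the admissible sets within the levels below $j$, $m=m_j$, and $\theta=\lceil\sigma_j/\rho\rceil$. Then $2^\theta m_j=H2^{\sigma_j}$ and

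$$\pi_S\le\prod_{i<j}\frac{k_i}{m_i}\le\frac{k_{j-1}}H\,2^{-\sigma_j}.$$

Restricting any admissible $S$ to the levels below $j$, we see that it contains the triggers of at most

$$2k_{j-1}+\frac{2\rho}{\sigma_j}\Bigl(H+\sum_{i<j}k_i\nu_i\Bigr)$$

flags of this level and color. By (2), $\sum_{j>i}1/\sigma_j\le3/\nu_i$ for every $i\ge0$. Summing over $j$ thus gives at most $2H+\frac32\rho H+6\rho H$. Adding $S$ itself and the $\rho H$ flags of level 0 and color $c$, we obtain $|S^c|\le9\rho H$.

**Keys.** Apply Lemma A.1 with $\mathcal U$ the possible keys, $\mathcal F$ all admissible sets, $m=M$, and $\theta=\nu_{L-1}$. We have $M\le2^{t\theta}$ and $\pi_S\le(H/m_{L-1})^{t+1}=2^{-(t+1)\theta}$. Moreover, $\nu_i\le\sigma_L\le3\theta$ for all $i<L$. So the number of indices $r$ with $K_r\subseteq S$ is at most

$$2+\frac2\theta\Bigl(H+\sum_ik_i\nu_i\Bigr)\le2+H+6H\le9H. \qquad ∎$$

## B Additional Material for Section 6

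### B.1 Proof of Theorem 6.1

We reduce from Theorem 2.1 with $\gamma=8$. Take one block with

$$\rho=16,\qquad P=\ell,\qquad b=9,\qquad\Lambda=8k+1,\qquad a=y=9\ell .$$

Thus $w=18\Lambda\ell$. For large $M$ we have $g\le3\ell$ and $2kw\le2^\ell$.

**Construction.** Replace each flag by two *twin* features. To *expand* a configuration, replace each of its flags by a nonempty subset of that flag's twins. Add a *short* group of $8\ell$ features and a *long* group of $9\ell$ features. The examples of class $c$ are all unions of

- an expanded $c$-configuration,
- a subset of the long group whose size has parity $c$, and
- a subset of the short group, whose size must have parity $c$ unless the configuration is quiet.

The long group ensures that classes are well defined. Put $s=(kw+1)2^{8\ell}-1$. By (S1), $N=M^{O(1)}$ and $\delta=O(\ell)=O(\log s)$. Also $2^{s^{1/9}}\le M$, so the assumed algorithm would run in $M^{O(1)}$ time.

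**Suppose that $G$ has a clique.** Query the marks of $Y^*$ one at a time. At the first answer 1, read the short group. If there is no such answer, use the tree from Lemma 5.2 with two queries per flag, which takes at most $2\ell+2g\le8\ell$ queries. The resulting tree has at most $s+1$ leaves. Its depth is at most $kw+8\ell=O(k^2\ell)$, which is at most $\log s\cdot\log\log s$ for large $M$.

**Suppose that no $8k$ vertices cover all pairs.** We show that every perfect tree has at least $2kw\,2^{8\ell}>s+1$ leaves. As in the game of Pudlák and Impagliazzo (2000), the adversary calls some queries *free* and allows both answers to them.

Queries to the two groups are always free. A twin query is free unless the other twin was answered 0, in which case the answer is 1. The rules for the other features depend on a phase.

- In *phase 1*, address queries are free. Both answers are also allowed for marks, but these queries do not count as free. The phase ends when a mark is answered 1 or $\ell$ address bits have been queried. We consider only plays with at most $2kw$ mark queries in this phase.
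- At the end of phase 1, let $X$ be the set of vertices of $G$ with at least half of their bundle queried. By Lemma 5.1, $|X|\le8k$. The adversary fixes an address $Z$ that agrees with the answers and names a pair not covered by $X$.
- In *phase 2*, address bits are answered according to $Z$, and mark queries are free.

For a tree vertex reached by such a play, let $j$ be the number of free queries so far. Let $j'\le j$ be the number of queries to the short group, and $z$ the number of mark queries in phase 1.

*Claim 1. If $j<9\ell$, and either $j'<8\ell$ or the play is in phase 1, then the vertex is not a leaf.*

In phase 1, choose $X$ and $Z$ as if the phase ended now. Let $S$ be the set of flags with a queried twin. Then $|S|\le j$, so $S$ is admissible by (S4). No flag has both twins answered 0. At most $j+1\le y$ marks are answered 1. The bundle of each vertex outside $X$ has fewer than $w/2+9\ell\le w$ queried marks. Hence, for both values of $c$, an expanded $c$-configuration agrees with the answers.

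The long group has an unqueried feature, so its parity can be set to $c$. The same holds for the short group if $j'<8\ell$. Otherwise we are in phase 1 and $|S|\le j-j'<\ell<g$. Then no mark is answered 1 and no edge is active, so both configurations can be chosen quiet. This proves Claim 1.

*Claim 2. A vertex in phase 2 has at least $2^{\min\{9\ell-j,\;8\ell-j'\}}$ leaves in its subtree.*

We use induction from the leaves upward. The claim is trivial if the minimum is at most 0. Otherwise the vertex is inner by Claim 1. A forced answer leaves the minimum unchanged. A free query has two allowed children, and decreases the minimum by at most one.

*Claim 3. A vertex in phase 1 has at least $(2kw-z)2^{8\ell-j}$ leaves in its subtree.*

This is trivial if $z=2kw$. It is also trivial if $j\ge9\ell$, since $2kw\le2^\ell$. Otherwise the vertex is inner by Claim 1, and we again use induction.

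- For a mark query, the 0-child contributes at least $(2kw-z-1)2^{8\ell-j}$ leaves. The 1-child contributes at least $2^{8\ell-j}$ by Claim 2.
- For the $\ell$th address query, both children are in phase 2 and $j+1\ge j'+\ell$. By Claim 2, each contributes at least $2^{9\ell-j-1}\ge kw\,2^{8\ell-j}$ leaves.
- For any other free query, each child contributes at least half of the claimed number.
- For a forced answer, the allowed child contributes the whole number.

Applying Claim 3 at the root completes the proof. ∎
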